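# Last-Iterate Self-Play in Zero-Sum Markov Games at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-play in an unknown Markov game can be made hard to exploit on average over episodes. Such a guarantee says little about the policies in use at any given time. We ask whether the deployed policies themselves can converge at the statistical rate when some states must be actively sought out. We show that they can. In any episodic two-player zero-sum Markov game with bandit feedback and observed actions, our algorithm deploys independent Markov policies with duality gap $\tilde O(\sqrt{H^{13}S^2AB/t})$ in *every* episode $t$. Here $H$ is the horizon, $S$ is the number of states, and $A,B$ are the numbers of actions. No reachability assumption, simulator or shared randomness is used, and the exponent $1/2$ is optimal. The algorithm solves a nonconvex planning problem. We also give a polynomial-time algorithm with the same dependence on $t$ and a leading factor exponential in $H$. To our knowledge, these are the first $\tilde O(t^{-1/2})$ last-iterate guarantees for general zero-sum Markov games.

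## 1 Introduction

This paper concerns *last-iterate convergence* in competitive reinforcement learning. Two players learn an unknown zero-sum Markov game by playing it. We require that the policies they currently use be nearly unexploitable at all times, including while they explore.

Bai and Jin (2020) showed how to control exploitability on average. Their algorithm, VI-ULCB, keeps an upper and a lower estimate of the action values. At each state it plays a Nash equilibrium of the *general-sum* game in which the max-player uses the upper estimate and the min-player uses the lower one. This bounds the gain from any deviation by the uncertainty on the players' own trajectory, so the gaps of $K$ episodes sum to $\tilde O(\sqrt K)$. The bound still allows a large gap in an arbitrarily late episode.

For one-step games with observed actions, the rate $t^{-1/2}$ was recently attained in every round (Hait et al., 2026; Zhang, 2026a). Markov games raise two further difficulties. Values are not linear in Markov policies, so a safe policy cannot simply be averaged with an exploratory one. Also, some states can only be reached through a long sequence of exploitable moves. Cai et al. (2023) obtain last-iterate rates by assuming that every state is reached whatever the players do. Without that assumption, their guarantee is again an average over time. We ask:

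> *In a general zero-sum Markov game, can self-play with Markov policies have duality gap $\mathrm{poly}(H,S,A,B)/\sqrt t$ in every episode $t$?*

**Table 1.** Duality gap at time $t$, without logarithmic factors. Actions are hidden in the second row and observed in the others.

| Setting | Algorithm | Guarantee | Gap |
|---|---|---|---|
| Matrix game | Zhang (2026a) | every round | $\sqrt{(A+B)/t}$ |
| Irreducible discounted game | Cai et al. (2023) | every round | $t^{-1/(9+c)}$, any $c>0$ |
| General episodic game | Bai and Jin (2020) | average | $\sqrt{H^4S^2AB/t}$ |
| | Liu et al. (2021) | average | $\sqrt{H^3SAB/t}$ |
| | **Theorem 2** | **every episode** | $\sqrt{H^{13}S^2AB/t}$ |
| | **Theorem 6** (polynomial time) | **every episode** | $\sqrt{(9\min\{A,B\})^HH^3S^2AB/t}$ |

**Our contribution.** We answer the question affirmatively, up to logarithmic factors.

- We give an algorithm with gap $\tilde O(\sqrt{H^{13}S^2AB/t})$ in all episodes simultaneously. Its dependence on $t,S,A,B$ is the one that VI-ULCB has on average.
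- The analysis rests on a safe exploration theorem. Whenever more data are needed, some pair of Markov policies collects them while being certifiably close to equilibrium. We construct this pair from a fixed point of the upper–lower equilibrium of Bai and Jin.
- We give a second algorithm that solves three linear programs per state and episode. Its gap is $\tilde O(\mathrm{poly}(S,A,B)/\sqrt t)$ for every fixed horizon.

### 1.1 Related Work

**Self-play in Markov games.** Xie et al. (2020) replaced the Nash subroutine of VI-ULCB by a coarse correlated equilibrium, which can be computed efficiently. Liu et al. (2021) sharpened the dependence on $H$ and $S$. These works bound the sum of the gaps, or the gap of a policy selected after training.

**Last-iterate convergence.** With exact gradients or value oracles, fast rates are known for Markov games (Wei et al., 2021; Cen et al., 2023). Cai et al. (2023) and, more recently, Zhang (2026b) study Markov games with bandit feedback. For matrix games with hidden actions, Fiegel et al. (2026) obtain the rate $t^{-1/4}$. The closest works to ours are Hait et al. (2026) and Zhang (2026a), which share our feedback model and treat matrix games. Observing actions is more informative than the uncoupled model of Cai et al. (2023), and we make no claim about that model. Cai et al. (2025) convert average guarantees into last-iterate ones, but they need payoffs that are linear in the strategies.

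**Single-agent RL.** Liu et al. (2024) study guarantees for every round in bandits and MDPs. We use policy certificates in the spirit of Dann et al. (2019), and the exploration score of Ménard et al. (2021). Choosing the most informative option among those certified safe follows Sui et al. (2015). Comparing a squared gap with the information gained follows Russo and Van Roy (2014).

## 2 Preliminaries

The game has $H$ steps and disjoint state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$. The max-player has $A$ actions and the min-player has $B$. We call a triple $z=(s,a,b)$ an *entry*. Playing $z$ produces a random reward in $[0,1]$ with mean $r(z)$, and a next state drawn from $P(\cdot\mid z)$. Both $r$ and $P$ are unknown. The players observe the states, both actions and the rewards.

For a function $f$ of states, write $Pf(z)=\sum_{s'}P(s'\mid z)f(s')$. All such functions vanish after step $H$. A function $M$ of entries gives an $A\times B$ matrix $M_s$ at each state. We write $M_s(x,y)=x^\top M_sy$, identify actions with point masses, and let $\operatorname{val}M_s=\max_x\min_yM_s(x,y)$.

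**Policy and value function.** A *pair* $\pi=(\mu,\nu)$ consists of Markov policies: at state $s$, the players draw $a\sim\mu_s$ and $b\sim\nu_s$ independently. We write $\mathbb E_\pi$ for expectation over the resulting trajectory $z_h=(s_h,a_h,b_h)$. The equilibrium values are $V^\star(s)=\operatorname{val}Q^\star_s$, where $Q^\star=r+PV^\star$.

**Best response and duality gap.** The best-response values satisfy
$$V^{\dagger,\nu}(s)=\max_a\,(r+PV^{\dagger,\nu})_s(a,\nu_s),\qquad V^{\mu,\dagger}(s)=\min_b\,(r+PV^{\mu,\dagger})_s(\mu_s,b).$$
The duality gap is $\mathrm{Gap}(\pi)=V^{\dagger,\nu}(s_1)-V^{\mu,\dagger}(s_1)$.

**Definition 1 (Last-iterate rate).** Let $\pi^t$ be the pair that generates episode $t$. An algorithm has last-iterate rate $R(t)$ at confidence $1-p$ if, with probability at least $1-p$, we have $\mathrm{Gap}(\pi^t)\le R(t)$ for all $t\ge1$.

Every episode counts, so there is no separate exploration phase.

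## 3 Main Results

We describe the algorithm in Section 3.1 and state its guarantee in Section 3.2. Section 3.3 presents the structural theorem behind it.

### 3.1 Algorithm description

Suppose that we hold a pair with gap $\epsilon$, and that VI-ULCB proposes an informative pair with a much larger gap. It is tempting to combine them.

> **Proposal.** At every state, each player follows the informative pair with a small probability $\theta$, and the safe pair otherwise.

Then an informative trajectory survives with probability only $\theta^{2H}$. In an MDP one would mix occupancy measures instead. That gives the informative pair full control of the states that the safe pair never visits. In a game, the opponent may reach those states by deviating, and the gap can become constant. Our algorithm therefore searches over all pairs whose safety it can certify.

**Estimates.** Let $N(z)$ be the number of visits to $z$ so far. Let $\hat r,\hat P$ be the empirical estimates, with an arbitrary reward in $[0,1]$ and an arbitrary distribution at unvisited entries. Put $\iota_n=\log(16S^2ABHn^2/p)$ and
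$$\gamma(z)=\min\Big\{1,\frac{S\,\iota_{N(z)}}{N(z)}\Big\},\qquad \beta(z)=6H\sqrt{\gamma(z)},\tag{1}$$
with $\gamma(z)=1$ if $N(z)=0$. Since $\iota_n/n$ decreases in $n$, the bonus $\beta$ never increases over time.

**Certificate and score.** For a pair $\pi$, compute by backward induction
$$
\begin{aligned}
\hat U(s)&=\max_a\,\big(\min\{H,\ \hat r+\beta/2+\hat P\hat U\}\big)_s(a,\nu_s),\\
\hat L(s)&=\min_b\,\big(\max\{0,\ \hat r-\beta/2+\hat P\hat L\}\big)_s(\mu_s,b),\\
G(s)&=\big(\min\{1,\ 4H\gamma+(1+1/H)\hat PG\}\big)_s(\mu_s,\nu_s).
\end{aligned}
$$
The certificate $\mathrm{Cert}(\pi)=\hat U(s_1)-\hat L(s_1)$ bounds the gap. The score $\mathrm{Score}(\pi)=G(s_1)$ measures how often $\pi$ meets rarely visited entries. Finally, let
$$\ell(\epsilon)=\lceil\log_2(192H^3/\epsilon)\rceil,\qquad \eta(\epsilon)=\frac{\epsilon^2}{2^{27}H^{11}\ell(\epsilon)^2}.$$

> **Algorithm 1 (Certified Self-Play).** Initialize $\epsilon\leftarrow48H^3$. In each episode:
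>
> 1. Find a pair $\pi$ that maximizes $\mathrm{Score}(\pi)$ subject to $\mathrm{Cert}(\pi)\le8\epsilon$.
> 2. If $\mathrm{Score}(\pi)<\eta(\epsilon)$, halve $\epsilon$ and return to line 1.
> 3. Play $\pi$ and update the estimates.

The maximum exists by compactness whenever line 1 is feasible. If it is infeasible, the algorithm plays an arbitrary pair; we show that with high probability this never happens. With fixed tie-breaking, $\pi$ is a function of the public history, so each player can compute it separately.

### 3.2 Guarantees for general Markov games

**Theorem 2 (Last-iterate rate of Certified Self-Play).** There is an absolute constant $C$ such that, in every zero-sum Markov game, Algorithm 1 satisfies with probability at least $1-p$
$$\mathrm{Gap}(\pi^t)\le C\sqrt{\frac{H^{13}S^2AB\,\iota_t^4}{t}}\qquad\text{for all }t\ge1.$$

The proof is in Appendix A. Solving the bound for $t$, and summing it over $t$, gives the following.

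**Corollary 3.** On the same event, for all $\epsilon>0$ simultaneously, every pair deployed after the first $\tilde O(H^{13}S^2AB/\epsilon^2)$ episodes has gap at most $\epsilon$. Moreover, $\sum_{t\le K}\mathrm{Gap}(\pi^t)=\tilde O(\sqrt{H^{13}S^2ABK})$ for all $K$.

**Runtime of Algorithm 1.** Line 1 is a nonconvex program, and we do not know how to solve it in polynomial time. Section 4 gives an efficient alternative.

### 3.3 Safe exploration

The danger for Algorithm 1 is that all certified pairs become uninformative while the game is still poorly understood. The next theorem rules this out. It is a deterministic statement about the true game and an arbitrary bonus $\beta\ge0$.

Define
$$U^\nu(s)=\max_a\,(r+\beta+PU^\nu)_s(a,\nu_s),\qquad L^\mu(s)=\min_b\,(r-\beta+PL^\mu)_s(\mu_s,b),$$
and the *robust gap* $\mathrm{Gap}_\beta(\pi)=U^\nu(s_1)-L^\mu(s_1)$. The *local gap* at a state is
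$$\Delta_s(x,y)=\max_aQ^\star_s(a,y)-\min_bQ_s^\star(x,b)\ge0,$$
and we write $\Delta_s(\pi)=\Delta_s(\mu_s,\nu_s)$. The total local gap and the *width* of a pair are
$$J(\pi)=\mathbb E_\pi\sum_{h}\Delta_{s_h}(\pi),\qquad \omega(\pi)=\mathbb E_\pi\sum_h\beta(z_h).$$

**Definition 4 (Accuracy).** The bonus $\beta$ is *$\epsilon$-accurate* if $8H\,\omega(\pi)\le\max\{\epsilon,J(\pi)\}$ for every pair $\pi$.

Since $J$ does not depend on $\beta$, accuracy persists when $\beta$ decreases.

**Theorem 5 (Safe exploration).** Let $0\le\beta\le6H$ be $\epsilon$-accurate, where $0<\epsilon\le48H^3$.

(a) Some pair has $\mathrm{Gap}_\beta(\pi)\le8\epsilon$.

(b) If $\beta$ is not $\epsilon/2$-accurate, then there are a pair $\pi$ and a step $k$ with
$$\mathrm{Gap}_\beta(\pi)\le8\epsilon\qquad\text{and}\qquad\mathbb E_\pi[\beta(z_k)^2]\ge\frac{\epsilon^2}{2^{21}H^9\ell(\epsilon)^2}.$$

**Proof insights.** If accuracy fails at level $\epsilon/2$, then some pair with $J\le\epsilon$ reaches uncertain entries, say with probability $\rho$. This route is cheap on its own trajectory. It may still be very exploitable, because an opponent can steer towards the rare states where it plays badly.

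We handle this with the upper–lower equilibrium. Working backwards from the end of the route, we add a premium to the upper values of its states and subtract it from their lower values. In equilibrium, the gap is bounded by the premiums that the players collect themselves, plus the width. A fixed-point argument stops the process when the collected amount is $\epsilon$.

At that point the equilibrium is safe, and it meets the route at some step with non-negligible probability. We follow the equilibrium up to that step and the route afterwards. The result reaches the uncertain entries with probability $\rho^2/\mathrm{poly}(H)$. Losing a square is affordable because progress is measured by $\beta^2$.

## 4 Computationally Efficient Algorithm

A local rule suffices if we accept a loss at each step of the horizon. At every state, we mix the safest strategies with the upper–lower equilibrium. The equilibrium receives just enough weight to make the state informative.

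We use a coarse correlated equilibrium (CCE), as in Xie et al. (2020). This is a distribution $\chi$ on action pairs whose marginals $x',y'$ satisfy
$$\langle\chi,Q^{\rm up}_s\rangle\ge\max_aQ^{\rm up}_s(a,y'),\qquad\langle\chi,Q_s^{\rm low}\rangle\le\min_bQ^{\rm low}_s(x',b).\tag{2}$$
It can be found by linear programming. Only its marginals are played, so the players still randomize independently.

> **Algorithm 2 (Damped Value Iteration).** Initialize $Q^{\rm up}\equiv H$ and $Q^{\rm low}\equiv0$. Before each episode, for $h=H,\dots,1$ and $s\in\mathcal S_h$:
>
> 1. Set $Q_s^{\rm up}\leftarrow\min\{Q_s^{\rm up},(\hat r+\beta/2+\hat PV^{\rm up})_s\}$ and $Q_s^{\rm low}\leftarrow\max\{Q_s^{\rm low},(\hat r-\beta/2+\hat PV^{\rm low})_s\}$.
> 2. Let $x^\circ$ be maximin for $Q_s^{\rm low}$, let $y^\circ$ be minimax for $Q^{\rm up}_s$, and let $g=\operatorname{val}Q_s^{\rm up}-\operatorname{val}Q_s^{\rm low}$.
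> 3. Find $\chi$ satisfying (2). Put $\theta=g/\langle\chi,Q_s^{\rm up}-Q_s^{\rm low}\rangle$, with $0/0=0$.
> 4. Set $\mu_s=(1-\theta)x^\circ+\theta x'$ and $\nu_s=(1-\theta)y^\circ+\theta y'$.
> 5. Set $V^{\rm up}(s)=\min\{H,\operatorname{val}Q_s^{\rm up}+g\}$ and $V^{\rm low}(s)=\max\{0,\operatorname{val}Q_s^{\rm low}-g\}$.
>
> Then play $(\mu,\nu)$ and update the estimates. If $Q^{\rm low}\le Q^{\rm up}$ ever fails, play arbitrarily from then on.

**Theorem 6 (Last-iterate rate in polynomial time).** Algorithm 2 solves three linear programs per state in each episode. Let $m=\min\{A,B\}$. With probability at least $1-p$,
$$\mathrm{Gap}(\pi^t)\le32\sqrt{\frac{(9m)^HH^3S^2AB\,\iota_t^2}{t}}\qquad\text{for all }t\ge1.$$
The bound holds with $m=1$ if every $\chi$ is a product distribution, and in particular in turn-based games.

The proof is in Appendix B.

## 5 Towards the Optimal Rate

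The dependence on $t$ in both theorems is optimal up to logarithmic factors. This follows from the usual two-armed example, checked in Appendix C.

**Proposition 7 (Lower bound).** For every algorithm and every $t$, there is a game with $H=S=B=1$ and $A=2$ in which $\mathrm{Gap}(\pi^t)\ge1/(8\sqrt t)$ with probability at least $1/4$.

We do not determine the optimal dependence on the other parameters. The known lower bound for finding an $\epsilon$-optimal policy in an MDP is of order $H^3SA/\epsilon^2$ episodes (Domingues et al., 2021), well below Corollary 3. For $H=1$, Zhang (2026a) achieves $A+B$ where we have $AB$.

**Open question.** Is the rate $\tilde O(\sqrt{H^3S(A+B)/t})$ attainable in every episode?

## 6 Conclusion

Self-play in a zero-sum Markov game can explore and remain near equilibrium in every episode, at the optimal rate in $t$. The upper–lower equilibrium of Bai and Jin supplies the pairs that are both safe and informative. It remains open whether one algorithm can have both polynomial runtime and polynomial dependence on $H$. It would also be interesting to remove the observation of the opponent's actions.

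## A Proofs for Section 3

### A.1 Proof of Theorem 2

**Notation.** A superscript $j$ marks a quantity used in episode $j$. We omit it when the episode is fixed.

**Lemma 8 (Concentration).** For any algorithm, with probability at least $1-p$, the following hold in every episode $t$.

(i) $|\hat r+\hat PV-r-PV|\le\beta/2$ for all $V$ with values in $[0,H]$.

(ii) $|\hat Pf-Pf|\le Pf/(2H)+2H\gamma$ for all $f$ with values in $[0,1]$.

(iii) $\sum_{j\le t}\mathbb E_{\pi^j}\sum_h\gamma^j(z_h)\le6HS^2AB\,\iota_t^2$.

*Proof.* Apply the inequalities of Hoeffding and Bernstein to the first $n$ samples of each entry, and take a union bound. With probability at least $1-p/2$, for all $z$, $s'$ and $n\ge1$,
$$|\hat r(z)-r(z)|\le\sqrt{\iota_n/n},\qquad|\hat P(s'\mid z)-P(s'\mid z)|\le\sqrt{2P(s'\mid z)\iota_n/n}+\iota_n/n.$$
Claims (i) and (ii) are trivial at entries with $\gamma=1$. At other entries, Cauchy–Schwarz gives $\|\hat P-P\|_1\le3\sqrt\gamma$. The error in (i) is then at most $\sqrt\gamma+\frac32H\sqrt\gamma\le\beta/2$. For (ii), use $\sqrt{2P\iota_n/n}\le P/(2H)+H\iota_n/n$ and sum over $s'$.

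For (iii), let $X_j\in[0,H]$ be the realized value of $\sum_h\gamma^j(z_h)$, and let $\bar X_j$ be its conditional mean. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le t}(\bar X_j/2-X_j)/H\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-p/2$,
$$\sum_{j\le t}\bar X_j\le2\sum_{j\le t}X_j+2H\log(2/p)\qquad\text{for all }t.$$
Each entry is visited at most once per episode. It therefore contributes at most $1+S\iota_t(1+\log t)\le2S\iota_t^2$ to $\sum_{j\le t}X_j$. There are at most $HSAB$ entries, and (iii) follows. ∎

**Lemma 9 (Certificate and score).** On the event of Lemma 8, every pair satisfies
$$\mathrm{Gap}(\pi)\le\mathrm{Cert}(\pi)\le\mathrm{Gap}_\beta(\pi),\qquad\max_h\mathbb E_\pi\gamma(z_h)\le\mathrm{Score}(\pi)\le8e^2H\,\mathbb E_\pi\sum_h\gamma(z_h).$$

*Proof.* By (i),
$$r+P\hat U\le\hat r+\beta/2+\hat P\hat U\le r+\beta+P\hat U.$$
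Since $r+PV^{\dagger,\nu}\le H$, backward induction gives $V^{\dagger,\nu}\le\hat U\le U^\nu$. In the same way, $L^\mu\le\hat L\le V^{\mu,\dagger}$.

By (ii), $PG\le(1+1/H)\hat PG+4H\gamma$ and $\hat PG\le(1+\frac1{2H})PG+2H\gamma$. Hence
$$\max\{\gamma,PG\}\le\min\{1,\ 4H\gamma+(1+1/H)\hat PG\}\le8H\gamma+(1+2/H)PG.$$
Unrolling both inequalities along $\pi$ proves the bounds on the score. ∎

*Proof of Theorem 2.* Work on the event of Lemma 8. We first show that $\beta$ is always $\epsilon$-accurate for the current value of $\epsilon$.

This holds initially, because $8H\omega\le48H^3$. It is preserved when data are added, because $\beta$ does not increase. Now suppose that $\beta$ is $\epsilon$-accurate but not $\epsilon/2$-accurate. By Lemma 9, the pair of Theorem 5(b) is feasible in line 1. Since $\gamma=\beta^2/(36H^2)$, its score is at least $\eta(\epsilon)$. So $\epsilon$ is halved only when $\beta$ is $\epsilon/2$-accurate, which proves the claim.

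By Theorem 5(a), line 1 is always feasible. The halving stops in each episode, because every score is at least $\min_z\gamma(z)>0$.

Let $\epsilon_t$ be the value of $\epsilon$ when episode $t$ is played. Then $\mathrm{Gap}(\pi^t)\le8\epsilon_t$. The sequence $\epsilon_t$ is nonincreasing and $\eta$ is increasing. Lemmas 9 and 8(iii) therefore give
$$t\,\eta(\epsilon_t)\le\sum_{j\le t}\mathrm{Score}^j(\pi^j)\le48e^2H^2S^2AB\,\iota_t^2.$$
If $\epsilon_t\le t^{-1/2}$, the theorem holds at $t$. Otherwise $\ell(\epsilon_t)=O(\iota_t)$, and the display gives $\epsilon_t^2=O(H^{13}S^2AB\iota_t^4/t)$. ∎

### A.2 Proof of Theorem 5

**Notation.** Throughout, $\beta$ is $\epsilon$-accurate. Let $U$ and $L$ be the equilibrium values of the zero-sum games with rewards $r+\beta$ and $r-\beta$:
$$Q^U=r+\beta+PU,\quad U(s)=\operatorname{val}Q^U_s,\qquad Q^L=r-\beta+PL,\quad L(s)=\operatorname{val}Q^L_s.$$
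Then $L\le V^\star\le U$ and $Q^L\le Q^\star\le Q^U$. No values are truncated in this subsection.

We first extend the equilibrium of Bai and Jin to allow forced moves and premiums. Fix a reference pair $\pi^1=(\mu^1,\nu^1)$, weights $w_s\in[0,\frac1{2H}]$ and premiums $\sigma_s\ge0$. Given mixed actions $\xi_s,\zeta_s$ at every state, define a pair $\pi$ and its values by
$$
\begin{aligned}
\mu_s&=(1-w_s)\xi_s+w_s\mu^1_s, &\nu_s&=(1-w_s)\zeta_s+w_s\nu_s^1,\\
Q^{\rm up}&=r+\beta+PV^{\rm up}, & V^{\rm up}(s)&=\max_aQ_s^{\rm up}(a,\nu_s)+\sigma_s,\\
Q^{\rm low}&=r-\beta+PV^{\rm low}, & V^{\rm low}(s)&=\min_bQ_s^{\rm low}(\mu_s,b)-\sigma_s.
\end{aligned}\tag{3}
$$
Backward induction gives
$$V^{\rm up}(s)\ge U(s)+\sigma_s,\qquad V^{\rm low}(s)\le L(s)-\sigma_s.\tag{4}$$
We call $(\xi,\zeta)$ an *upper–lower equilibrium* if, at every state, $\xi_s$ maximizes $Q^{\rm up}_s(\cdot,\nu_s)$ and $\zeta_s$ minimizes $Q_s^{\rm low}(\mu_s,\cdot)$.

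**Lemma 10 (Upper–lower equilibria are safe).** If $(\xi,\zeta)$ is an upper–lower equilibrium and $\mathbb E_\pi\sum_h\big(w_{s_h}\Delta_{s_h}(\pi^1)+\sigma_{s_h}\big)\le\epsilon$, then $V^{\rm up}(s_1)-V^{\rm low}(s_1)\le8\epsilon$.

*Proof.* Let $W=V^{\rm up}-V^{\rm low}$. Fix a state and drop its subscript. The equilibrium conditions give
$$W-2\sigma=\big[Q^\star(\xi,\nu)-Q^\star(\mu,\zeta)\big]+(Q^{\rm up}-Q^\star)(\xi,\nu)+(Q^\star-Q^{\rm low})(\mu,\zeta).$$
The bracket equals $w\,[Q^\star(\xi,\nu^1)-Q^\star(\mu^1,\zeta)]$, which is at most $w\Delta(\pi^1)$. By (4), the two difference matrices are nonnegative. Also $\xi\le\mu/(1-w)$ and $\zeta\le\nu/(1-w)$ coordinatewise. Hence
$$W(s)\le w_s\Delta_s(\pi^1)+2\sigma_s+\frac{(2\beta+PW)_s(\mu_s,\nu_s)}{1-w_s}.$$
Unroll this along $\pi$, using $(1-\frac1{2H})^{-H}\le2$. For every $h$ we obtain
$$\mathbb E_\pi W(s_h)\le4(\omega(\pi)+\epsilon).\tag{5}$$
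Since $Q^{\rm low}\le Q^\star\le Q^{\rm up}$, we have $\Delta_s(\pi)\le W(s)$. Thus $J(\pi)\le4H(\omega(\pi)+\epsilon)$. Accuracy now gives $8H\omega(\pi)\le4H(\omega(\pi)+\epsilon)$, that is, $\omega(\pi)\le\epsilon$. Apply (5) with $h=1$. ∎

*Proof of Theorem 5(a).* Take $w=\sigma=0$. An upper–lower equilibrium exists by backward induction and Nash's theorem. Here $V^{\rm up}=U^\nu$ and $V^{\rm low}=L^\mu$, so Lemma 10 gives $\mathrm{Gap}_\beta(\pi)\le8\epsilon$. ∎

The next two lemmas show that a pair with small local gaps can be made robust to the bonus by a slight change. The first uses another general-sum equilibrium.

**Lemma 11 (Hedging in a matrix game).** Let $Q$ be a matrix with value $v$. Put $\Delta^-(x)=v-\min_bQ(x,b)$ and $\Delta^+(y)=\max_aQ(a,y)-v$. Let $\alpha\in(0,1)$ and $Z\ge0$, and let $E$ be a nonnegative matrix with
$$E(x,y)\le\alpha\big(Z+\Delta^-(x)+\Delta^+(y)\big)\qquad\text{for all mixed }x,y.$$
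Then for every mixed $y^0$ there is a mixed $y\ge(1-\alpha)y^0$ such that
$$\max_a\,(Q+E)(a,y)\le v+\Delta^+(y^0)+\frac{\alpha}{1-\alpha}Z.$$

*Proof.* Write $y(\zeta)=(1-\alpha)y^0+\alpha\zeta$. Consider the bimatrix game in which $x$ maximizes $(Q+E)(x,y(\zeta))$ and $\zeta$ minimizes $Q(x,\zeta)$. Let $(x,\zeta)$ be a Nash equilibrium. Put $y=y(\zeta)$ and $X=\max_a(Q+E)(a,y)-v$. Then
$$
\begin{aligned}
X&=(1-\alpha)\big(Q(x,y^0)-v\big)+\alpha\big(Q(x,\zeta)-v\big)+E(x,y)\\
&\le(1-\alpha)\Delta^+(y^0)-\alpha\Delta^-(x)+\alpha\big(Z+\Delta^-(x)+\Delta^+(y)\big).
\end{aligned}
$$
Since $E\ge0$, we have $\Delta^+(y)\le X$. Rearranging proves the claim. ∎

**Lemma 12 (Hedging a pair).** Suppose $J(\pi^0)\le\epsilon$. There are a pair $\pi^1$ and a function $c\ge0$ with $\mathbb E_{\pi^0}\sum_hc(s_h)\le2\epsilon$ such that, at every state,
$$\mu_s^1\ge\big(1-\tfrac1{7H}\big)\mu_s^0,\qquad\nu_s^1\ge\big(1-\tfrac1{7H}\big)\nu_s^0,\tag{6}$$
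$$\max_aQ^U_s(a,\nu_s^1)-\min_bQ^L_s(\mu^1_s,b)\le c(s).\tag{7}$$

*Proof.* Define by backward induction
$$Z(s)=\max_{x,y}\big[(8H\beta+PZ)_s(x,y)-\Delta_s(x,y)\big].$$
Choosing a saddle point of $Q_s^\star$ shows that $Z\ge0$. By dynamic programming and accuracy,
$$Z(s_1)=\max_\pi\,[8H\omega(\pi)-J(\pi)]\le\epsilon.$$
The definition also gives $(PZ)_s(\mu_s^0,\nu_s^0)\le Z(s)+\Delta_s(\pi^0)$. Therefore $\mathbb E_{\pi^0}Z(s_h)\le Z(s_1)+J(\pi^0)\le2\epsilon$ for every $h$.

Let $\alpha_h=1/(7H+h-1)$ for $1\le h\le H+1$. Then $\frac1{8H}\le\alpha_h\le\frac1{7H}$ and $\alpha_h=\alpha_{h+1}/(1-\alpha_{h+1})$. We show by backward induction that $U-V^\star\le\alpha_hZ$ on $\mathcal S_h$.

Fix $s\in\mathcal S_h$ and let $E=Q_s^U-Q_s^\star$. By the induction hypothesis,
$$0\le E=(\beta+P(U-V^\star))_s\le\alpha_{h+1}(8H\beta+PZ)_s.$$
By the definition of $Z(s)$, Lemma 11 applies with $Q=Q_s^\star$ and $\alpha=\alpha_{h+1}$. Taking $y^0$ minimax for $Q^\star_s$ completes the induction.

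Taking $y^0=\nu_s^0$ instead gives a mixed action $\nu_s^1$ that satisfies (6) and
$$\max_aQ_s^U(a,\nu^1_s)\le\max_aQ_s^\star(a,\nu^0_s)+\frac{Z(s)}{7H}.$$
Exchanging the players gives $\mu^1_s$, with the corresponding lower bound for $Q_s^L$. So (7) holds with $c(s)=\Delta_s(\pi^0)+2Z(s)/(7H)$. The expected sum of $c$ under $\pi^0$ is at most $\epsilon+4\epsilon/7$. ∎

*Proof of Theorem 5(b).* Write $\ell=\ell(\epsilon)$.

**Step 1: a target.** Since $\beta$ is not $\epsilon/2$-accurate, some pair $\pi^0$ has $8H\omega(\pi^0)>\max\{\epsilon/2,J(\pi^0)\}$. Comparing with $\epsilon$-accuracy gives
$$J(\pi^0)<\epsilon,\qquad\omega(\pi^0)>\frac{\epsilon}{16H}.$$
Entries with $\beta\le6H2^{-\ell}$ contribute at most $\epsilon/(32H)$ to this width. Split the other entries into $H\ell$ classes, by step and by dyadic range of $\beta$. Some class $\mathcal T$, consisting of the entries at a step $k$ with $\beta\in(\lambda/2,\lambda]$, then satisfies
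$$\rho\lambda\ge\frac{\epsilon}{32H^2\ell},\qquad\text{where }\rho=\Pr\nolimits_{\pi^0}(z_k\in\mathcal T).\tag{8}$$
Let $\pi^1$ and $c$ be given by Lemma 12, and put $\delta=8\epsilon/\rho$.

**Step 2: a route to the target.** For a function $f$ on the states of steps $1,\dots,k$, define
$$Tf(s)=\begin{cases}(Pf)_s(\mu_s^0,\nu_s^0)&\text{before step }k,\\ \Pr_{a\sim\mu^0_s,\,b\sim\nu^0_s}\big((s,a,b)\in\mathcal T\big)&\text{at step }k.\end{cases}$$
On these states, define by backward induction
$$v(s)=\max\Big\{0,\ Tv(s)-\frac{c(s)}\delta-\frac\rho{4H}\Big\},\qquad F=\{s:v(s)>0\},\qquad f=\mathbf 1_F\cdot Tf.$$
We call $F$ the route. The value $f(s)\in[0,1]$ is the probability that $\pi^0$, started at $s$, stays in $F$ and hits $\mathcal T$.

Dropping the maximum gives $v(s_1)\ge\rho-2\epsilon/\delta-\rho/4=\rho/2$, so $s_1\in F$. Induction gives $f\ge v$. Hence $f(s)\ge Tv(s)>c(s)/\delta+\rho/(4H)$ on $F$. Together with (7) and $Q^L\le Q^\star\le Q^U$, this yields
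$$\Delta_s(\pi^1)\le c(s)\le\delta f(s)\le\delta\qquad\text{and}\qquad f(s)\ge\frac\rho{4H}\qquad\text{for all }s\in F.\tag{9}$$

**Step 3: an equilibrium that meets the route.** For a parameter $u\in[0,k]$ and each $h\le k$, put $u_h=\min\{1,\max\{0,u-k+h\}\}$. These numbers switch on from the last step backwards:
$$u_h>0\quad\Longrightarrow\quad u_{h'}=1\ \text{ for all }h<h'\le k.\tag{10}$$
For $s\in F\cap\mathcal S_h$, set
$$w_s=\frac{u_h}{2H},\qquad\sigma_s=u_h^2H\delta.$$
At all other states, set $w_s=\sigma_s=0$. Each triple $(u,\xi,\zeta)$ now determines $\pi$, $Q^{\rm up}$ and $Q^{\rm low}$ through (3). It also determines the loads
$$\Lambda_h=\mathbb E_\pi\big[w_{s_h}\delta f(s_h)+\sigma_{s_h}\big],\qquad\Lambda=\sum_{h\le k}\Lambda_h.$$
All of these are continuous in $(u,\xi,\zeta)$. Map $(u,\xi,\zeta)$ to the set of triples $(u',\xi',\zeta')$ with
$$u'\in\arg\max_{\tilde u\in[0,k]}\tilde u\,(\epsilon-\Lambda),\qquad\xi'_s\in\arg\max_xQ_s^{\rm up}(x,\nu_s),\qquad\zeta_s'\in\arg\min_yQ_s^{\rm low}(\mu_s,y).$$
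The domain is compact and convex. The correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use from now on.

At this point $(\xi,\zeta)$ is an upper–lower equilibrium, and $\Lambda=\epsilon$. Indeed, $\Lambda>\epsilon$ would force $u=0$ and so $\Lambda=0$. Likewise, $\Lambda<\epsilon$ would force $u=k$ and so $\Lambda\ge\sigma_{s_1}=H\delta>\epsilon$.

By (9), the hypothesis of Lemma 10 holds. Therefore
$$V^{\rm up}(s_1)-V^{\rm low}(s_1)\le8\epsilon.\tag{11}$$
Choose a step $j\le k$ with $\Lambda_j\ge\epsilon/H$. In particular, $u_j>0$.

**Step 4: the final pair is safe.** Define $\tilde\pi=(\tilde\mu,\tilde\nu)$ backwards in time, as follows.

- At steps $h\le j$, it equals $\pi$.
- At steps $h>j$, on $F$, it equals $\pi^1$.
- At steps $h>j$, off $F$, take $\tilde\nu_s$ minimax for $(r+\beta+PU^{\tilde\nu})_s$ and $\tilde\mu_s$ maximin for $(r-\beta+PL^{\tilde\mu})_s$.

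We first claim that
$$U^{\tilde\nu}(s)\le U(s)+(H-h+1)\delta\qquad\text{for }s\in\mathcal S_h,\ h>j.\tag{12}$$
By induction, $(r+\beta+PU^{\tilde\nu})_s\le Q^U_s+(H-h)\delta$ entrywise. Off $F$, the claim follows by taking values. On $F$, it follows because (7) and (9) give
$$\max_aQ^U_s(a,\nu_s^1)\le L(s)+\delta\le U(s)+\delta.$$

Next we show $U^{\tilde\nu}\le V^{\rm up}$ at all states, again by backward induction. Let $s\in\mathcal S_h$.

- If $h>j$ and $s\in F$, then $\sigma_s=H\delta$ by (10). So (12) and (4) give $U^{\tilde\nu}(s)\le U(s)+H\delta\le V^{\rm up}(s)$.
- If $h>j$ and $s\notin F$, then $U^{\tilde\nu}(s)=\operatorname{val}(r+\beta+PU^{\tilde\nu})_s\le\operatorname{val}Q_s^{\rm up}\le V^{\rm up}(s)$.
- If $h\le j$, then $U^{\tilde\nu}(s)\le\max_aQ_s^{\rm up}(a,\nu_s)\le V^{\rm up}(s)$.

Exchanging the players gives $L^{\tilde\mu}\ge V^{\rm low}$. By (11), $\mathrm{Gap}_\beta(\tilde\pi)\le8\epsilon$.

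**Step 5: the final pair is informative.** Let $w=u_j/(2H)$ and $\bar f=\mathbb E_\pi f(s_j)\in[0,1]$. The state $s_j$ has the same law under $\pi$ and $\tilde\pi$. On $F$, each player follows $\pi^1$ with weight at least $w$ at step $j$, and with weight one afterwards. By (6),
$$\Pr\nolimits_{\tilde\pi}(z_k\in\mathcal T)\ge w^2\big(1-\tfrac1{7H}\big)^{2H}\bar f\ge\tfrac12w^2\bar f.\tag{13}$$
One of the two terms of
$$\Lambda_j=w\delta\bar f+4H^3w^2\delta\Pr\nolimits_\pi(s_j\in F)$$
is at least $\epsilon/(2H)$.

- If it is the first, then $w\bar f\ge\rho/(16H)$. Hence $w^2\bar f\ge(w\bar f)^2\ge\rho^2/(256H^2)$.
- If it is the second, then $w^2\Pr_\pi(s_j\in F)\ge\rho/(64H^4)$. By (9), $w^2\bar f\ge\rho^2/(256H^5)$.

In both cases, (13) and (8) give
$$\mathbb E_{\tilde\pi}[\beta(z_k)^2]\ge\frac{\lambda^2}4\cdot\frac{\rho^2}{512H^5}\ge\frac{\epsilon^2}{2^{21}H^9\ell^2}.\qquad∎$$

## B Proofs for Section 4

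*Proof of Theorem 6.* Work on the event of Lemma 8. In this appendix, $Q^{\rm up},Q^{\rm low},V^{\rm up},V^{\rm low}$ are the quantities computed by Algorithm 2.

**Monotonicity.** By line 1, $Q^{\rm up}$ never increases across episodes and $Q^{\rm low}$ never decreases. By line 5, the same holds for $V^{\rm up}$ and $V^{\rm low}$. So $W=V^{\rm up}-V^{\rm low}$ never increases.

**Validity.** By induction over episodes, and backwards over steps within each episode, we have $0\le V^{\rm low}\le V^\star\le V^{\rm up}\le H$ and
$$Q^{\rm up}\ge\min\{H,r+PV^{\rm up}\}\ge Q^\star\ge\max\{0,r+PV^{\rm low}\}\ge Q^{\rm low}.\tag{14}$$
Indeed, the new candidates in line 1 satisfy (14) by Lemma 8(i), and the old values continue to satisfy it by monotonicity. Then $g\ge0$, and line 5 gives the bounds on $V^{\rm up}$ and $V^{\rm low}$.

Put $D=Q^{\rm up}-Q^{\rm low}$. Fix a state $s$ and let $d=\langle\chi,D_s\rangle$. By (2),
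$$g\le\max_aQ_s^{\rm up}(a,y')-\min_bQ_s^{\rm low}(x',b)\le d.$$
Thus $\theta\in[0,1]$. Moreover,
$$\max_aQ_s^{\rm up}(a,y')\le\operatorname{val}Q_s^{\rm low}+d\le\operatorname{val}Q_s^{\rm up}+d.$$
Since $\theta d=g$, mixing with $y^\circ$ gives $\max_aQ_s^{\rm up}(a,\nu_s)\le V^{\rm up}(s)$. With (14), backward induction yields $V^{\dagger,\nu}\le V^{\rm up}$. Similarly, $V^{\mu,\dagger}\ge V^{\rm low}$. Hence $\mathrm{Gap}(\pi)\le W(s_1)$.

**Progress.** By Cauchy–Schwarz, with the first sum over the support of $\chi$,
$$d^2\le\Big(\sum_{a,b}\frac{\chi(a,b)^2}{x'(a)y'(b)}\Big)\sum_{a,b}x'(a)y'(b)D_s(a,b)^2.$$
The first factor is at most $A$, because $\chi(a,b)\le y'(b)$. It is likewise at most $B$, and it equals one if $\chi$ is a product. Since $\mu_s(a)\nu_s(b)\ge\theta^2x'(a)y'(b)$ and $W(s)\le3g=3\theta d$,
$$W(s)^2\le9m\sum_{a,b}\mu_s(a)\nu_s(b)D_s(a,b)^2.$$
Line 1 and Lemma 8(i) give $0\le D\le2\beta+PW$. Write $\|X\|=(\mathbb E_\pi X^2)^{1/2}$. The inequalities of Minkowski and Jensen give
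$$\|W(s_h)\|\le3\sqrt m\,\big(2\|\beta(z_h)\|+\|W(s_{h+1})\|\big).$$
Unroll this recursion and apply Cauchy–Schwarz:
$$W(s_1)^2\le4\Big(\sum_{h=1}^H(9m)^h\Big)\mathbb E_\pi\sum_h\beta(z_h)^2\le162\,(9m)^HH^2\,\mathbb E_\pi\sum_h\gamma(z_h).$$
Finally, monotonicity and Lemma 8(iii) give
$$t\cdot\mathrm{Gap}(\pi^t)^2\le\sum_{j\le t}W^j(s_1)^2\le972\,(9m)^HH^3S^2AB\,\iota_t^2.\qquad∎$$

## C Proofs for Section 5

*Proof of Proposition 7.* Let $\kappa=1/(8\sqrt t)$. Consider the two games with Bernoulli reward means $(\frac12+\kappa,\frac12-\kappa)$ and $(\frac12-\kappa,\frac12+\kappa)$. Each episode adds at most
$$2\kappa\log\frac{1+2\kappa}{1-2\kappa}\le11\kappa^2$$
to the KL divergence between the two laws of the history. By Pinsker's inequality, their total variation distance before episode $t$ is less than $1/2$. So in one of the two games, with probability at least $1/4$, the policy $\mu^t$ puts mass at least $1/2$ on the worse action. Its gap is then at least $\kappa$. ∎
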